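\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\PO}{\theta_{\mathrm{PO}}}
\newcommand{\PS}{\theta_{\mathrm{PS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimizing the Performative Risk\\ When the Optimum Is Not Stable}
\author{Claude}
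\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model can change the distribution of its own data, and the resulting performative risk ($\PR$) need not be convex. \citet{zhao2022} showed that $\PR$ is still weakly convex when the expected loss is $\mu$-weakly strongly convex and the shift is small, provided that the performative optimum is also performatively stable. We remove the stability requirement and determine what has to replace it. We prove that $\PR$ inherits weak strong convexity, the restricted secant inequality and quadratic growth with modulus $\mu-2\epsilon\beta-\rho\Delta-\nu$. Here $\epsilon\beta$ is the usual strength of the feedback, $\rho$ is the Lipschitz constant of the Hessian of the expected loss, $\Delta$ bounds the distance by which retraining moves the optimum, and $\nu$ measures the failure of mixture dominance. The threshold is exact. For weakly strongly convex expected losses and smooth $\PR$, gradient descent converges at a dimension-free rate when the modulus is nonnegative. When it is negative, every algorithm needs exponentially many deployments in the worst case. We also treat the Polyak--\L{}ojasiewicz condition, which Zhao left open: it transfers to $\PR$ below an explicit sensitivity threshold, whereas stability of the optimum is not enough to make it transfer.
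\end{abstract}

\section{Introduction}
\label{sec:intro}

Borrowers respond to a credit score, and drivers respond to a traffic forecast. In \emph{performative prediction} \citep{perdomo2020}, such responses are described by a map $\gD$ from model parameters to data distributions. The learner wants to minimize the performative risk
\[
\PR(\theta)\coloneqq \E_{z\sim\gD(\theta)}\,\ell(z;\theta)
\]
over a closed convex set $\Theta\subseteq\R^d$. The two roles of the parameter are separated by the decoupled performative risk
\[
\DPR(x,y)\coloneqq \E_{z\sim\gD(x)}\,\ell(z;y),\qquad \PR(\theta)=\DPR(\theta,\theta).
\]

\citet{miller2021} gave conditions under which a strongly convex loss produces a convex $\PR$. \citet{zhao2022} extended their argument to non-convex losses. Suppose that the loss is $\beta$-smooth in the data, that $\gD$ is $\epsilon$-sensitive and satisfies mixture dominance, and that $\DPR(\PO,\cdot)$ is $\mu$-weakly strongly convex, where $\PO$ minimizes $\PR$. Zhao's main theorem says that $\PR$ is weakly convex if $2\epsilon\beta\le\mu$ \emph{and $\PO$ is a fixed point of retraining}.

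The last hypothesis is restrictive. At an interior optimum it forces the gradient of $\DPR$ in its first argument to vanish, so an arbitrarily small change of the loss can destroy it. It also excludes the situation that motivates optimizing $\PR$ directly, in which retraining settles at the wrong model. We therefore ask:
\begin{center}
\emph{Which weak convexity properties does $\PR$ inherit when its optimum is not stable,\\ and up to what strength of performativity?}
\end{center}

In Section~\ref{sec:main} we show that $\PR$ is a \emph{translate} of $\DPR(\PO,\cdot)$, plus a weakly convex function, minus an explicit quadratic (Theorem~\ref{thm:main}). This transfers three conditions at once and contains Zhao's theorem as the case of zero translation. Under mixture dominance it gives the sufficient condition
\[
\epsilon\le\frac{\mu}{2\beta+\rho L/\mu},
\]
where $\rho$ and $L$ are Lipschitz constants of the Hessian in $\theta$ and of the loss in $z$. The same section establishes the Polyak--\L{}ojasiewicz (PL) inequality for $\PR$ (Theorem~\ref{thm:pl}). In Section~\ref{sec:sharp} we prove that our threshold is the exact boundary between dimension-free and exponential deployment complexity (Theorem~\ref{thm:lower}). In particular, the regularity of the Hessian, which we use in place of stability, cannot simply be omitted. Full proofs are in the appendices.

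\section{Background}
\label{sec:back}

Norms are Euclidean for vectors and operator norms for higher derivatives. We write $\nabla_1$ and $\nabla_2$ for the gradients of $\DPR$ in its first and second argument. Throughout, $\DPR$ is continuously differentiable on $\Theta\times\R^d$, we have $\nabla_2\DPR(x,y)=\E_{z\sim\gD(x)}\nabla_\theta\ell(z;y)$, and $\PR$ attains its minimum $\PR^*$ on $\Theta$.

\subsection{Solution concepts}

\paragraph{Performative stability.}
A model $\PS$ is stable if it minimizes $\DPR(\PS,\cdot)$ over $\Theta$. For $\gamma$-strongly convex losses, retraining converges to such a point when $\epsilon\beta<\gamma$ \citep{perdomo2020}, and computing one becomes PPAD-hard slightly above this threshold \citep{anagnostides2026}. \citet{li2024} study a stationary version of stability for non-convex losses. These results do not give optimality: a stable point can even maximize $\PR$ \citep{miller2021}.

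\paragraph{Performative optimality.}
A model $\PO$ is optimal if $\PR(\PO)=\PR^*$. Global guarantees for descent methods have mostly come from convexity of $\PR$; see the survey of \citet{kehrenberg2026}. \citet{miller2021} prove that $\PR$ is $(\gamma-2\epsilon\beta)$-convex under mixture dominance, with refinements for location-scale families. \citet{lee2026} extend this bound to partly exogenous shifts, and \citet{cyffers2024} prove convexity for a class of classification problems with shifts of any size. Without convexity, \citet{hamaguchi2026} guarantee convergence to stationary points, and \citet{jagadeesan2022} reach the optimum by global exploration. The closest work to ours is \citet{zhao2022}. We know of no later result that removes its stability hypothesis.

We fix an optimum $\PO$ and write
\[
g\coloneqq\DPR(\PO,\cdot),\qquad \theta^*\in\operatorname*{arg\,min}_{\theta\in\Theta}g(\theta).
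\]
Thus $\theta^*$ is the result of retraining once at $\PO$. If $\PO$ is stable, we take $\theta^*=\PO$.

\subsection{Regularity of the loss}

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|$ for all $z,z',\theta$.
\end{assumption}

The next two assumptions are not needed for Theorem~\ref{thm:main}. They enter the explicit thresholds, and each concerns the single model $\PO$.

\begin{assumption}[Lipschitz Hessian]\label{as:hess}
The function $g$ is twice differentiable and $\nabla^2g$ is $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{as:lip}
The function $z\mapsto\ell(z;\PO)$ is $L$-Lipschitz.
\end{assumption}

\subsection{Regularity of the performative shift}

Let $W$ denote the Wasserstein-1 distance. The first condition is due to \citet{perdomo2020}.

\begin{assumption}[Sensitivity]\label{as:sens}
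$W(\gD(x),\gD(x'))\le\epsilon\|x-x'\|$ for all $x,x'\in\Theta$.
\end{assumption}

\begin{assumption}[Mixture dominance up to $\nu$]\label{as:mix}
For some $\nu\ge0$ and every $y\in\Theta$, the function $x\mapsto\DPR(x,y)+\frac\nu2\|x\|^2$ is convex on $\Theta$.
\end{assumption}

For $\nu=0$ this is the mixture dominance condition of \citet{miller2021}, which Zhao also assumes. Allowing $\nu>0$ covers losses that are non-convex in the data. For example, a location family $z=z_0+A\theta$ satisfies the assumption with $\nu=L'\|A\|^2$ whenever $\nabla_z\ell$ is $L'$-Lipschitz in $z$.

\section{Beyond stability of the performative optimum}
\label{sec:main}

\subsection{Relaxations of strong convexity}

We use the following standard conditions \citep{karimi2016,necoara2019}.

\begin{definition}
Let $f$ be differentiable with minimizer $x^*$. It satisfies weak strong convexity (WSC), the restricted secant inequality (RSI), quadratic growth (QG), or the PL inequality, with modulus $\mu$, if for all $x$ under consideration
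\begin{align*}
\text{(WSC)}\quad& f(x^*)\ge f(x)+\ip{\nabla f(x)}{x^*-x}+\tfrac\mu2\|x-x^*\|^2,\\
\text{(RSI)}\quad& \ip{\nabla f(x)}{x-x^*}\ge\mu\|x-x^*\|^2,\\
\text{(QG)}\quad& f(x)-f(x^*)\ge\tfrac\mu2\|x-x^*\|^2,\\
\text{(PL)}\quad& \tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f(x^*)).
\end{align*}
As in \citet{zhao2022}, \emph{weakly convex} means $0$-WSC. This is also called star-convex.
\end{definition}

For $g$ the centre $x^*$ is $\theta^*$, and for $\PR$ it is $\PO$. In our hypotheses $\mu>0$. None of these conditions implies convexity.

\subsection{Establishing WSC, RSI and QG of the performative risk}

The obstacle is that the hypothesis describes $g$ along rays from $\theta^*$, while the conclusion concerns rays from $\PO$. We compare \emph{parallel} rays from the two centres. Let $V=\Theta-\PO$, and define the \emph{curvature drift} $\omega$ as the Lipschitz constant on $V$ of
\[
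v\mapsto\nabla g(\PO+v)-\nabla g(\theta^*+v).
\]
If $\PO$ is stable, then $\omega=0$ without any further regularity. Under Assumption~\ref{as:hess},
\begin{equation}\label{eq:drift}
\omega\le\rho\,\|\PO-\theta^*\|.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:sens} and~\ref{as:mix} hold, and suppose that $\sigma\coloneqq2\epsilon\beta+\omega+\nu$ is finite. Then for all $v\in V$,
\begin{equation}\label{eq:decomp}
\PR(\PO+v)-\PR^*=g(\theta^*+v)-g(\theta^*)-\frac\sigma2\|v\|^2+S(v),
\end{equation}
where $S(0)=0$ and $\ip{\nabla S(v)}{v}\ge S(v)$. Consequently:
\begin{enumerate}[(a)]
\item If $g$ satisfies the $\mu$-WSC inequality on $\theta^*+V$, then $\PR$ is $(\mu-\sigma)$-WSC on $\Theta$. In particular, $\PR$ is weakly convex if $\sigma\le\mu$.
\item If $\Theta=\R^d$ and $g$ is $\mu$-RSI, then $\PR$ is $(\mu-\sigma)$-RSI. The same holds for QG.
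\end{enumerate}
\end{theorem}

The set $\theta^*+V$ equals $\Theta$ when the problem is unconstrained or $\PO$ is stable. Zhao's main theorem is therefore the case $\omega=\nu=0$ of part~(a). Zhao also considers RSI for a stable optimum, but the constant derived there depends on $\|\theta-\PO\|$ and is not positive near $\PO$. Part~(b) gives a uniform constant.

\begin{proof}[Proof sketch]
We split $\PR$ into $g$ and $\PR-g$. Sensitivity and mixture dominance show that the second piece loses at most $2\epsilon\beta+\nu$ in the WSC inequality centred at $\PO$. This step is the argument of \citet{miller2021} and \citet{zhao2022}. We then replace $g(\PO+v)$ by $g(\theta^*+v)$. Their difference has an $\omega$-Lipschitz gradient on all of $V$, so the replacement loses at most $\omega$, however far $v$ is from the origin. The difference may have a large linear part, but the WSC inequality is unchanged by linear terms. See Appendix~\ref{app:main}.
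\end{proof}

The distance in~\eqref{eq:drift} can itself be bounded by the sensitivity.

\begin{corollary}\label{cor:explicit}
Let $\Theta=\R^d$, let Assumptions~\ref{as:smooth}--\ref{as:mix} hold, and let $g$ be $\mu$-WSC (respectively $\mu$-RSI). Then $\|\PO-\theta^*\|\le\epsilon L/\mu$, and $\PR$ is $\lambda$-WSC (respectively $\lambda$-RSI) with
\[
\lambda=\mu-\nu-\epsilon\Big(2\beta+\frac{\rho L}{\mu}\Big).
\]
\end{corollary}

These conclusions are global, so the standard analysis of gradient descent applies from any starting point. If $\PR$ is $\lambda$-WSC on $\R^d$ with $\lambda\ge0$ and $\nabla\PR$ is $\Lambda$-Lipschitz, the iterates $\theta_{k+1}=\theta_k-\nabla\PR(\theta_k)/\Lambda$ satisfy, for $k\ge1$,
\begin{equation}\label{eq:gd}
\PR(\theta_k)-\PR^*\le\frac\Lambda2\|\theta_0-\PO\|^2\,\min\Big\{\frac1k,\Big(1-\frac\lambda\Lambda\Big)^k\Big\}.
\end{equation}

\subsection{Establishing the PL inequality for the performative risk}

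\citet{zhao2022} proposes the PL condition as the next case to study. Sums of PL functions need not be PL \citep{karimi2026}, and the direct analogue of Zhao's theorem is in fact false.

\begin{example}\label{ex:pl}
In $\R^2$ let $p=(1,0)$. Let $\Phi$ rotate each circle of radius $r$ about $p$ by the angle $\alpha(r)$, where $\alpha$ is smooth, equals $\pi$ for $r\le1/4$, and equals $0$ for $r\ge1/2$. Then $\Phi$ is a diffeomorphism that is the identity outside a compact set, so the singular values of its Jacobian are bounded below. Hence $g=\frac12\|\Phi\|^2$ is PL. It has a Lipschitz Hessian and the unique minimizer $0$.

Let $h(\theta)=\frac12\|\theta\|^2$ for $\|\theta\|\le2$ and $h(\theta)=2\|\theta\|-2$ otherwise. Take $\ell(z;\theta)=g(\theta)+z$ and $\gD(\theta)=\gN(h(\theta),1)$. Then $\beta=\nu=0$, $L=1$, $\epsilon=2$, and the optimum $\PO=0$ is stable. However, near $p$,
\[
\PR(\theta)=\tfrac12\|2p-\theta\|^2+\tfrac12\|\theta\|^2=1+\|\theta-p\|^2 .
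\]
So $p$ is a strict local minimum that is not global.
\end{example}

What restores the PL inequality is a bound on $\rho\epsilon L$. Given such a bound, stability is unnecessary.

\begin{theorem}\label{thm:pl}
Let $\Theta=\R^d$, let Assumptions~\ref{as:smooth}--\ref{as:mix} hold, and let $g$ be $\mu$-PL with a unique minimizer. Suppose that $\mu>2\epsilon\beta$ and
\[
\lambda\coloneqq\mu-2\epsilon\beta-\nu-\frac{\rho\epsilon L}{\mu-2\epsilon\beta}>0 .
\]
Then for all $\theta\in\R^d$,
\[
\|\nabla\PR(\theta)\|\ge\frac\lambda2\|\theta-\PO\|
\qquad\text{and}\qquad
\frac12\|\nabla\PR(\theta)\|^2\ge\frac{\lambda^2}{18\mu}\big(\PR(\theta)-\PR^*\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
A $C^2$ function that is PL with a unique minimizer is strongly convex near that minimizer \citep{rebjock2023,nejma2025}. In this region, mixture dominance gives a secant inequality for $\PR$. Farther away, $\nabla g$ is too large to be cancelled by the shift. The condition $\lambda>0$ makes the two regions overlap. See Appendix~\ref{app:pl}.
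\end{proof}

Over-parameterized models have many minimizers. We can handle them when the best attainable loss is the same under every induced distribution, as happens under interpolation. Zhao remarks that stable points are then optimal. The next result gives the PL inequality in this case, without mixture dominance or any assumption on the Hessian.

\begin{proposition}\label{prop:interp}
Let $\Theta=\R^d$ and let Assumptions~\ref{as:smooth} and~\ref{as:sens} hold with $\epsilon\beta<\mu$. Suppose that every $\DPR(x,\cdot)$ is $\mu$-PL and that $\min_y\DPR(x,y)$ does not depend on $x$. Then $\PR$ is PL with modulus $(\mu-\epsilon\beta)^2/\mu$.
\end{proposition}

\section{When does a weakly convex loss make the optimum tractable?}
\label{sec:sharp}

Let $g$ be $\mu$-WSC on $\R^d$ and let $\|\PO-\theta^*\|\le\Delta$. By Theorem~\ref{thm:main} and~\eqref{eq:drift}, the dimension-free rate~\eqref{eq:gd} holds whenever
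\begin{equation}\label{eq:threshold}
2\epsilon\beta+\rho\Delta+\nu\le\mu .
\end{equation}
We now show that no algorithm is efficient beyond this boundary. The learner knows the loss and has unlimited computation. A \emph{deployment} of $\theta$ reveals the whole distribution $\gD(\theta)$ and the exact gradient $\nabla\PR(\theta)$. A point is $\delta$-optimal if its risk is at most $\PR^*+\delta$.

\begin{theorem}\label{thm:lower}
Let $\mu,\epsilon,\rho,\Delta>0$ and $\beta,\nu\ge0$ satisfy $2\epsilon\beta+\rho\Delta+\nu>\mu$. There are $c,L,\Lambda>0$, depending only on these six numbers, with the following property. For every $d\ge2$ and $\delta\in(0,c]$ there are a loss and $N\ge(c/\delta)^{(d-1)/2}$ Gaussian distribution maps on $\Theta=\R^d$ such that:
\begin{enumerate}[(a)]
\item Each instance satisfies Assumptions~\ref{as:smooth}--\ref{as:mix}. For every $x$, the function $\DPR(x,\cdot)$ is $\mu$-WSC with minimizer $0$ and has a $\rho$-Lipschitz Hessian. Moreover, $\|\PO-\theta^*\|\le\Delta$ and $\nabla\PR$ is $\Lambda$-Lipschitz.
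\item In each instance, $\PR$ has a local minimum that is not global.
\item For every randomized algorithm making at most $T$ deployments, there is an instance on which its output is $\delta$-optimal with probability at most $(T+1)/N$.
\end{enumerate}
\end{theorem}

Thus none of the three coefficients in~\eqref{eq:threshold} can be lowered, even if WSC is assumed under every induced distribution.

\begin{proof}[Proof sketch]
Write $\theta=(s,t)\in\R\times\R^{d-1}$. The cubic $(s^3-3s\|t\|^2)/6$ has a $1$-Lipschitz Hessian, and at $(s,0)$ it has curvature $-s$ in all $d-1$ transverse directions. After a slow cutoff, its effect on the WSC inequality can be absorbed by a multiple of $s^2$, which does not alter the transverse curvature. We obtain a WSC loss whose transverse curvature at distance about $\Delta$ from its minimizer is about $\mu-\rho\Delta$. The shift removes a further $2\epsilon\beta+\nu$. This leaves enough room to make $\PR$ constant on a $(d-1)$-dimensional disc. We finish with the classical device of hiding a small well in a flat region \citep{nemirovski1983}. See Appendix~\ref{app:lower}.
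\end{proof}

\begin{corollary}\label{cor:lower}
There is a universal constant $C_*$ such that the following hold.
\begin{enumerate}[(a)]
\item If $\rho\epsilon L\ge C_*\mu^2$, then the conclusions of Theorem~\ref{thm:lower} hold with this $L$, with $\beta=\nu=0$ and with $\Delta=2\mu/\rho$.
\item If $\epsilon(2\beta+\rho L/\mu)\ge(C_*+2)\mu$, then some instance satisfies the hypotheses of Corollary~\ref{cor:explicit} with $g$ being $\mu$-WSC and $\nu=0$, and its performative risk is not weakly convex.
\end{enumerate}
\end{corollary}

By~(b), the sensitivity threshold of Corollary~\ref{cor:explicit} under mixture dominance is optimal up to a universal factor. By~(a), if stability is deleted from Zhao's theorem and $\rho$ is left unrestricted, the conclusion fails for every $\epsilon>0$.

\paragraph{Checking the conditions at a stable point.}
Like Zhao's, our hypotheses so far refer to the unknown distribution $\gD(\PO)$. They can be moved to a stable point, whose distribution the learner sees after retraining has converged.

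\begin{proposition}\label{prop:stable}
Let $\Theta=\R^d$, let Assumptions~\ref{as:smooth}, \ref{as:sens} and~\ref{as:mix} hold, and let every $\DPR(x,\cdot)$ have a $\rho$-Lipschitz Hessian. Let $\PS$ be a stable point such that $\ell(\cdot;\PS)$ is $L$-Lipschitz and $\DPR(\PS,\cdot)$ is $\mu$-WSC (respectively $\mu$-RSI), where $\mu>2\epsilon\beta$. Then $\|\PO-\PS\|\le D\coloneqq\epsilon L/(\mu-2\epsilon\beta)$, and $\PR$ is $\lambda$-WSC (respectively $\lambda$-RSI) with
\[
\lambda=\mu-2\epsilon\beta-\nu-\rho D-2\sqrt{\epsilon\beta\rho D}.
\]
\end{proposition}

\begin{example}
Consider regularized robust estimation of a mean, with an additional cost that depends on the outcome:
\[
\ell(z;\theta)=\tfrac\mu2\|\theta\|^2-a\,e^{-\|z-\theta\|^2/2}+\ip bz,\qquad \gD(\theta)=\gN(A\theta,I),
\]
where $a>0$ and $A^\top b\neq0$. Here
\[
\DPR(x,y)=\tfrac\mu2\|y\|^2-a\,2^{-d/2}e^{-\|Ax-y\|^2/4}+\ip b{Ax}.
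\]
The origin is stable and $\DPR(0,\cdot)$ is $\mu$-RSI. The constants $\beta,\rho,L$ do not depend on $A$, while $\epsilon=\|A\|$ and $\nu=O(\|A\|^2)$. By Proposition~\ref{prop:stable}, $\PR$ is $(\mu/2)$-RSI for all sufficiently small $A$.

The theorems of Miller et al.\ and Zhao do not apply. The expected loss is non-convex for large $a$, and exact mixture dominance fails. The optimum is also not stable. Indeed, a stable $x$ satisfies $\mu\|x\|\le\|\nabla_2\DPR(0,x)\|\le\epsilon\beta\|x\|$, so $x=0$, whereas $\nabla\PR(0)=A^\top b\ne0$.
\end{example}

\section{Conclusion}

The performative risk can inherit weak convexity without its optimum being stable. The price is the change in curvature between the optimum and its retrained version, and inequality~\eqref{eq:threshold} is the exact worst-case condition for tractability. The PL inequality also transfers, under a bound on $\rho\epsilon L$ that cannot be dropped even for a stable optimum.

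We leave two questions open.
\begin{enumerate}
\item What are the best constants in Corollary~\ref{cor:explicit} and Theorem~\ref{thm:pl}? Our threshold is exact in terms of $\Delta$, but only determined up to a universal factor in terms of $L$.
\item The rate~\eqref{eq:gd} uses exact gradients. How many samples are needed as the two sides of~\eqref{eq:threshold} approach each other?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2026)]{anagnostides2026} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
\bibitem[Cyffers et~al.(2024)]{cyffers2024} E.~Cyffers, M.~S. Pydi, J.~Atif, and O.~Capp\'e. Optimal classification under performative distribution shift. In \emph{NeurIPS}, 2024.
\bibitem[Hamaguchi et~al.(2026)]{hamaguchi2026} H.~Hamaguchi, Y.~Hikima, H.~Sawada, and A.~Takeda. Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562, 2026.
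\bibitem[Jagadeesan et~al.(2022)]{jagadeesan2022} M.~Jagadeesan, T.~Zrnic, and C.~Mendler-D\"unner. Regret minimization with performative feedback. In \emph{ICML}, 2022.
\bibitem[Karimi et~al.(2016)]{karimi2016} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.
\bibitem[Karimi et~al.(2026)]{karimi2026} H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--\L{}ojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.
\bibitem[Kehrenberg et~al.(2026)]{kehrenberg2026} T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto. Dissecting performative prediction: a comprehensive survey. arXiv:2602.10176, 2026.
\bibitem[Lee and Zrnic(2026)]{lee2026} J.~Lee and T.~Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.
\bibitem[Li and Wai(2024)]{li2024} Q.~Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. In \emph{NeurIPS}, 2024.
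\bibitem[Miller et~al.(2021)]{miller2021} J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber: optimizing the performative risk. In \emph{ICML}, 2021.
\bibitem[Necoara et~al.(2019)]{necoara2019} I.~Necoara, Y.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175:69--107, 2019.
\bibitem[Nejma(2025)]{nejma2025} A.~B. Nejma. Polyak--\L{}ojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions. Preprint, 2025.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Perdomo et~al.(2020)]{perdomo2020} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Rebjock and Boumal(2023)]{rebjock2023} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
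\bibitem[Zhao(2022)]{zhao2022} Y.~Zhao. Optimizing the performative risk under weak convexity assumptions. In \emph{OPT 2022: Optimization for Machine Learning}, 2022. arXiv:2209.00771.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}

In the appendices we write $F=\DPR$ and $\kappa=\epsilon\beta$.

\subsection{Elementary facts}

\begin{lemma}\label{lem:cross}
Under Assumptions~\ref{as:smooth} and~\ref{as:sens},
\begin{equation}\label{eq:cross2}
\|\nabla_2F(x,y)-\nabla_2F(x',y)\|\le\kappa\|x-x'\|.
\end{equation}
If $\Theta=\R^d$, then also
\begin{equation}\label{eq:cross1}
\|\nabla_1F(x,y)-\nabla_1F(x,y')\|\le\kappa\|y-y'\|.
\end{equation}
If in addition $\ell(\cdot;y_0)$ is $L$-Lipschitz, then
\begin{equation}\label{eq:first}
\|\nabla_1F(x,y)\|\le\epsilon L+\kappa\|y-y_0\|.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $e$, the function $z\mapsto\ip{\nabla_\theta\ell(z;y)}e$ is $\beta$-Lipschitz. Its expectations under $\gD(x)$ and $\gD(x')$ differ by at most $\beta W(\gD(x),\gD(x'))$, which gives~\eqref{eq:cross2}. Integrating from $y'$ to $y$ yields
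\[
|F(x,y)-F(x,y')-F(x',y)+F(x',y')|\le\kappa\|x-x'\|\,\|y-y'\|.
\]
So $F(\cdot,y)-F(\cdot,y')$ is $\kappa\|y-y'\|$-Lipschitz, which gives~\eqref{eq:cross1}. Finally, $F(\cdot,y_0)$ is $\epsilon L$-Lipschitz, and~\eqref{eq:first} follows from~\eqref{eq:cross1}.
\end{proof}

For a $C^1$ function $f$ on a convex set containing $0$, put
\[
\gE f(v)\coloneqq\ip{\nabla f(v)}v-f(v)+f(0).
\]
The operator $\gE$ is linear and fixes $\|\cdot\|^2$. The $\mu$-WSC inequality centred at $0$ reads $\gE f(v)\ge\frac\mu2\|v\|^2$.

\begin{lemma}\label{lem:star}
\begin{enumerate}[(i)]
\item If $\nabla f$ is $\omega$-Lipschitz, then $|\gE f(v)|\le\frac\omega2\|v\|^2$.
\item If $\gE f\ge0$, then $\ip{\nabla f(v)}v\ge f(v)-f(0)\ge\ip{\nabla f(0)}v$.
\item If $\gE f\ge\frac\mu2\|\cdot\|^2$ and $\nabla f(0)=0$, then $f$ is $\mu$-QG and $\mu$-RSI with centre $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\gE f(v)=\int_0^1\ip{\nabla f(v)-\nabla f(tv)}v\,dt$. For (ii), the quotient $(f(tv)-f(0))/t$ has derivative $\gE f(tv)/t^2\ge0$ on $(0,1]$ and tends to $\ip{\nabla f(0)}v$ as $t\downarrow0$. For (iii), apply (ii) to $f-\frac\mu2\|\cdot\|^2$.
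\end{proof}

The next lemma and its proof are standard \citep{karimi2016}. We include them to fix the constants.

\begin{lemma}\label{lem:pl}
Let $f\in C^1(\R^d)$ be $\mu$-PL with minimum $f^*$, and let $r(x)$ be the distance from $x$ to the set of minimizers. Then $f(x)-f^*\ge\frac\mu2r(x)^2$ and $\|\nabla f(x)\|\ge\mu\,r(x)$.
\end{lemma}

\begin{proof}
Follow a maximal solution of $\dot x=-\nabla f(x)$ from $x$, stopping if it reaches a minimizer. While $f>f^*$, the PL inequality gives $\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\mu/2}\,\|\dot x\|$ and $\frac d{dt}(f-f^*)\le-2\mu(f-f^*)$. The path therefore has length at most $\sqrt{2(f(x)-f^*)/\mu}$ and converges to a minimizer. This proves the first claim. The second follows by applying the PL inequality again.
\end{proof}

\subsection{Theorem~\ref{thm:main} and its consequences}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
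For $v\in V$ write $\theta=\PO+v$, and define
\begin{align*}
H(v)&=\PR(\theta)-g(\theta)=F(\theta,\theta)-F(\PO,\theta),\\
q(v)&=\big[g(\PO+v)-g(\PO)\big]-\big[g(\theta^*+v)-g(\theta^*)\big].
\end{align*}
Both vanish at $0$. Since $g(\PO)=\PR^*$, identity~\eqref{eq:decomp} holds with $S=H+q+\frac\sigma2\|\cdot\|^2$. We have
\begin{equation}\label{eq:gradH}
\nabla H(v)=\nabla_1F(\theta,\theta)+\big[\nabla_2F(\theta,\theta)-\nabla_2F(\PO,\theta)\big].
\end{equation}
By~\eqref{eq:cross2}, the bracket has norm at most $\kappa\|v\|$. Assumption~\ref{as:mix} gives
\[
F(\PO,\theta)\ge F(\theta,\theta)-\ip{\nabla_1F(\theta,\theta)}v-\tfrac\nu2\|v\|^2 .
\]
Combining these two facts,
\begin{equation}\label{eq:EH}
\gE H(v)\ge-\big(\kappa+\tfrac\nu2\big)\|v\|^2 .
\end{equation}
By the definition of $\omega$ and Lemma~\ref{lem:star}(i), $\gE q(v)\ge-\frac\omega2\|v\|^2$. Hence $\gE S\ge0$, as claimed.

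For (a), apply $\gE$ to both sides of~\eqref{eq:decomp}:
\[
\ip{\nabla\PR(\theta)}v-\PR(\theta)+\PR^*\ge\tfrac\mu2\|v\|^2-\tfrac\sigma2\|v\|^2 .
\]

For (b), we have $\nabla S(0)=\nabla\PR(\PO)-\nabla g(\theta^*)=0$. Lemma~\ref{lem:star}(ii) gives $\ip{\nabla S(v)}v\ge S(v)\ge0$. The claim for QG now follows from~\eqref{eq:decomp}. The claim for RSI follows from
\[
\ip{\nabla\PR(\theta)}v=\ip{\nabla g(\theta^*+v)}v-\sigma\|v\|^2+\ip{\nabla S(v)}v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
By Lemma~\ref{lem:star}(iii), $g$ is $\mu$-RSI in both cases. Since $\nabla\PR(\PO)=0$, inequality~\eqref{eq:first} gives
\begin{equation}\label{eq:dist}
\mu\|\PO-\theta^*\|\le\|\nabla g(\PO)\|=\|\nabla_1F(\PO,\PO)\|\le\epsilon L .
\end{equation}
Thus $\omega\le\rho\epsilon L/\mu$ by~\eqref{eq:drift}, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:gd}]
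Let $v_k=\theta_k-\PO$ and $\delta_k=\PR(\theta_k)-\PR^*$. Smoothness gives $\delta_{k+1}\le\delta_k-\|\nabla\PR(\theta_k)\|^2/(2\Lambda)$. WSC gives $\ip{\nabla\PR(\theta_k)}{v_k}\ge\delta_k+\frac\lambda2\|v_k\|^2$. Expanding $\|v_{k+1}\|^2$, we obtain
\[
\|v_{k+1}\|^2+\tfrac2\Lambda\delta_{k+1}\le\big(1-\tfrac\lambda\Lambda\big)\|v_k\|^2 .
\]
Iterating gives the geometric rate. Summing, and using that $\delta_k$ is nonincreasing, gives the rate $1/k$.
\end{proof}

\subsection{The PL inequality}
\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Put $m=\mu-2\kappa$ and $R_0=\epsilon L/m$, so that $\lambda=m-\nu-\rho R_0$. Note that
\[
\lambda\le\mu,\qquad \lambda/2+\rho R_0\le m,\qquad 2\kappa+\nu\le\mu .
\]
Fix $\theta=\PO+v$ and set
\[
\Gamma=\|\nabla\PR(\theta)\|,\qquad R=\tfrac12\big(\|\PO-\theta^*\|+\|\theta-\theta^*\|\big).
\]
Then $\|v\|\le2R$. By Lemma~\ref{lem:pl}, $\|\nabla g(y)\|\ge\mu\|y-\theta^*\|$ for all $y$, so~\eqref{eq:dist} remains valid. The same lemma gives $\nabla^2g(\theta^*)\succeq\mu I$, and hence
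\begin{equation}\label{eq:hesslow}
\nabla^2g(y)\succeq(\mu-\rho\|y-\theta^*\|)I .
\end{equation}

\emph{A bound for small $R$.} By~\eqref{eq:EH}, Lemma~\ref{lem:star}(ii) applies to $H+(\kappa+\frac\nu2)\|\cdot\|^2$. Since $\nabla H(0)=-\nabla g(\PO)$, it gives
\[
\ip{\nabla H(v)}v\ge-\ip{\nabla g(\PO)}v-(2\kappa+\nu)\|v\|^2 .
\]
The average of $\|y-\theta^*\|$ over the segment $[\PO,\theta]$ is at most $R$. Using~\eqref{eq:hesslow},
\begin{equation}\label{eq:near}
\begin{aligned}
\ip{\nabla\PR(\theta)}v&\ge\ip{\nabla g(\theta)-\nabla g(\PO)}v-(2\kappa+\nu)\|v\|^2\\
&\ge\big(\lambda-\rho(R-R_0)\big)\|v\|^2 .
\end{aligned}
\end{equation}

\emph{A bound for large $R$.} By~\eqref{eq:gradH} and Lemma~\ref{lem:cross}, for $t\in[0,1]$,
\begin{equation}\label{eq:Hbound}
\|\nabla H(tv)\|\le\epsilon L+2\kappa\|v\|\le\epsilon L+4\kappa R .
\end{equation}
By~\eqref{eq:dist}, $\|\nabla g(\theta)\|\ge\mu\|\theta-\theta^*\|\ge2\mu R-\epsilon L$. Therefore
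\begin{equation}\label{eq:far}
\Gamma\ge2\mu R-2\epsilon L-4\kappa R=2m(R-R_0).
\end{equation}

\emph{Case 1: $\rho(R-R_0)\le\lambda/2$.} Inequality~\eqref{eq:near} gives $\Gamma\ge\frac\lambda2\|v\|$. Also $\rho R\le\mu$, and the segment $[\PO,\theta]$ lies within distance $2R$ of $\theta^*$. So $\nabla^2g\succeq-\mu I$ on the segment, and
\[
g(\theta)-g(\PO)\le\ip{\nabla g(\theta)}v+\tfrac\mu2\|v\|^2 .
\]
By~\eqref{eq:EH}, $H(v)\le\ip{\nabla H(v)}v+\frac\mu2\|v\|^2$. Adding the two bounds,
\[
\PR(\theta)-\PR^*\le\Gamma\|v\|+\mu\|v\|^2\le\Big(\frac2\lambda+\frac{4\mu}{\lambda^2}\Big)\Gamma^2\le\frac{6\mu}{\lambda^2}\Gamma^2 .
\]

\emph{Case 2: $\rho(R-R_0)>\lambda/2$.} Now $\rho>0$, $R>R_0$, and
\[
\frac{R-R_0}R\ge\frac{\lambda/2}{\lambda/2+\rho R_0}\ge\frac\lambda{2m}.
\]
So~\eqref{eq:far} gives $\Gamma\ge\lambda R\ge\frac\lambda2\|v\|$. Since $\epsilon L\le mR$, the right side of~\eqref{eq:Hbound} is at most $2\mu R$. Hence $H(v)\le4\mu R^2$ and $\|\nabla g(\theta)\|\le\Gamma+2\mu R\le3\mu\Gamma/\lambda$. Using $g(\PO)\ge g(\theta^*)$ and the PL inequality for $g$,
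\[
\PR(\theta)-\PR^*\le H(v)+\frac{\|\nabla g(\theta)\|^2}{2\mu}\le\Big(4+\frac92\Big)\frac{\mu}{\lambda^2}\Gamma^2 .
\]

In both cases $\Gamma\ge\frac\lambda2\|v\|$ and $\PR(\theta)-\PR^*\le9\mu\Gamma^2/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Let $b$ be the common minimum value. Fix $\theta$, and let $y$ be a minimizer of $F(\theta,\cdot)$ nearest to $\theta$. Since $F\ge b$ everywhere and $F(\theta,y)=b$, we have $\nabla_1F(\theta,y)=0$. By~\eqref{eq:cross1} and Lemma~\ref{lem:pl},
\[
\|\nabla_1F(\theta,\theta)\|\le\kappa\|\theta-y\|\le\tfrac\kappa\mu\|\nabla_2F(\theta,\theta)\| .
\]
Thus
\[
\tfrac12\|\nabla\PR(\theta)\|^2\ge\tfrac12\big(1-\tfrac\kappa\mu\big)^2\|\nabla_2F(\theta,\theta)\|^2\ge\tfrac{(\mu-\kappa)^2}\mu\big(\PR(\theta)-b\big).
\]
It remains to note that $b\le\PR^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

\subsection{The lower bound}
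\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\mu_1>\mu$, $\epsilon_1\in(0,\epsilon)$, $\rho_1\in(0,\rho)$ and $s_0\in(0,\Delta)$ such that, with $\kappa_1=\epsilon_1\beta$,
\[
\tau\coloneqq2\kappa_1+\rho_1s_0+\nu-\mu_1>0 .
\]
Put $\eta=(\mu_1-\mu)/2$. Write $\theta=(s,t)\in\R\times\R^{d-1}$, let $e_1=(1,0)$ and $p=s_0e_1$, and let $\Ball(x,r)$ denote the open ball. All functions below are built from radial functions, linear maps and one cubic. The operator norms of their derivatives have bounds independent of $d$, and so the constants chosen in Steps 1--4 depend on neither $d$ nor $\delta$.

\medskip\noindent\emph{Step 1: a slow cutoff.}
Fix a smooth nonincreasing $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $K\ge3$ let $\chi(x)=\chi_0(\log\|x\|/\log K)$, with $\chi(0)=1$. Then $\chi=1$ on $\Ball(0,1)$ and $\chi=0$ outside $\Ball(0,K)$. For a universal $C$,
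\[
\|\nabla^k\chi(x)\|\le\frac{C}{\|x\|^k\log K},\qquad k=1,2,3 .
\]
Fix $K$ so large that $C/\log K\le1$ and $\rho_2\coloneqq\rho_1(1+7C/\log K)<\rho$. In particular, $-1\le\ip{\nabla\chi(x)}x\le0$.

For $a>0$ let $\pi_a(x)=\chi(x/a)\,x$. Its Jacobian is symmetric, with eigenvalues $\chi(x/a)$ and $\chi(x/a)+\ip{\nabla\chi(x/a)}{x/a}$. So $\pi_a$ is $1$-Lipschitz. It is the identity on $\Ball(0,a)$, vanishes outside $\Ball(0,Ka)$, and has norm at most $Ka$.

\medskip\noindent\emph{Step 2: a WSC function with small curvature at $p$.}
Let $P(\theta)=(s^3-3s\|t\|^2)/6$. Its Hessian
\[
\nabla^2P(\theta)=\begin{pmatrix}s&-t^\top\\-t&-sI\end{pmatrix}
\]
is linear in $\theta$ and has norm $\|\theta\|$. Hence $\|\nabla^kP(\theta)\|\le\|\theta\|^{3-k}$ for $0\le k\le3$. Let $\zeta(\theta)=\rho_1\chi(\theta/\Delta)P(\theta)$. The Leibniz rule gives $\|\nabla^3\zeta\|\le\rho_2$. Since $P$ is homogeneous of degree three,
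\[
\gE\zeta(\theta)=\rho_1\big(2\chi(\theta/\Delta)+\ip{\nabla\chi(\theta/\Delta)}{\theta/\Delta}\big)P(\theta).
\]
The factor in parentheses lies in $[-1,2]$ and vanishes for $\|\theta\|\ge K\Delta$. Also $|P(\theta)|\le|s|\,\|\theta\|^2/2$. With $M=(\rho K\Delta)^2/\eta$, it follows that
\[
|\gE\zeta(\theta)|\le\rho K\Delta\,|s|\,\|\theta\|\le\tfrac\eta2\|\theta\|^2+\tfrac M2s^2 .
\]
Define
\[
g_0(\theta)=\tfrac{\mu_1}2\|\theta\|^2+\tfrac M2s^2+\zeta(\theta).
\]
Then $\gE g_0\ge\frac{\mu+\eta}2\|\cdot\|^2$, $g_0(0)=0$ and $\nabla g_0(0)=0$. Lemma~\ref{lem:star}(iii) shows that $g_0\ge0$. The Hessian of $g_0$ is bounded and $\rho_2$-Lipschitz. With $A=M+2\rho_1s_0$, we have
\begin{equation}\label{eq:hessp}
\nabla^2g_0(p)=(\mu_1-\rho_1s_0)I+A\,e_1e_1^\top .
\end{equation}

\medskip\noindent\emph{Step 3: the interaction term.}
Let $a=s_0/(2K)$. For $r>0$ define
\[
X(x)=\pi_{2r}(x-p),\qquad Y(y)=\pi_a(y-p),\qquad J(x,y)=\kappa_1\ip{X(x)}{Y(y)} .
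\]
The map $Y$ does not depend on $r$ and vanishes near the origin, and $\|X\|\le2Kr$. We can therefore fix $r$ so small that
\[
2r\le a,\qquad r\le\Delta-s_0,\qquad 2\rho r\le\tau/2,\qquad \|\nabla_y^2J\|\le\eta,\qquad\|\nabla_y^3J\|\le\rho-\rho_2,
\]
the last two holding everywhere. By Lemma~\ref{lem:star}(i) and (iii), for every $x$,
\begin{equation}\label{eq:slices}
g_0-J(x,\cdot)\ \text{ is $\mu$-WSC with unique minimizer $0$ and has a $\rho$-Lipschitz Hessian.}
\end{equation}
Let $U=\Ball(p,2r)$ and $J_0(\theta)=J(\theta,\theta)$. On $U$ we have $J_0(\theta)=\kappa_1\|\theta-p\|^2$. Moreover, $\nabla_x^2J(x,y)=0$ for $x\in U$ and all $y$.

\medskip\noindent\emph{Step 4: flattening the risk.}
Choose a smooth convex nondecreasing $\varphi:\R\to\R$ with $\varphi=0$ on $(-\infty,r^2/2]$ and $\varphi'=1$ on $[2r^2,\infty)$. Set
\begin{gather*}
B=1+\sup\|\nabla^2g_0\|+\sup\|\nabla^2J_0\|+\sup\|\nabla_x^2J\|,\\
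Q(\theta)=\tfrac A2(s-s_0)^2+B\,\varphi\big(\tfrac12\|\theta-p\|^2\big),\qquad h_0=Q-g_0+J_0 .
\end{gather*}
The function $Q$ is nonnegative and vanishes on the disc $Z=\{(s_0,t):\|t\|\le r\}$. We have $\nabla^2Q\succeq Ae_1e_1^\top$ everywhere and $\nabla^2Q\succeq BI$ outside $U$. For $x\in U$ and all $y$, equation~\eqref{eq:hessp} gives
\begin{equation}\label{eq:inU}
\nabla_x^2\big[h_0(x)-J(x,y)\big]\succeq(2\kappa_1+\rho_1s_0-\mu_1-2\rho r)I\succeq(\tfrac\tau2-\nu)I .
\end{equation}
For $x\notin U$ and all $y$, the choice of $B$ gives
\begin{equation}\label{eq:outU}
\nabla_x^2\big[h_0(x)-J(x,y)\big]\succeq I .
\end{equation}

Next we make $h_0$ Lipschitz. Let $\Omega$ be the closed ball of radius $K\Delta$ about $0$. It contains $U$ and the supports of $\zeta$ and $X$. Outside $\Omega$, the function $h_0$ is a quadratic polynomial, whose Hessian is positive definite by~\eqref{eq:outU}. Write this polynomial as $\frac12n(\theta)^2+c_0$, where $n$ is an ellipsoidal norm of the displacement from its minimizer. Choose $T_0>0$ with $\Omega\subset\{n<T_0\}$ and $\frac12T_0^2+c_0>0$, and let
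\[
h=h_0\ \text{ on }\{n\le T_0\},\qquad h=T_0\,n-\tfrac12T_0^2+c_0\ \text{ on }\{n>T_0\}.
\]
Outside $\Omega$, $h-c_0$ agrees with the Huber function of $n$, which is convex. The function $h$ has a Lipschitz gradient and is $G$-Lipschitz for some constant $G$. The function
\[
\PR_0\coloneqq g_0-J_0+h
\]
equals $Q$ on $\{n\le T_0\}$ and equals $g_0+h>0$ elsewhere. Thus $\PR_0\ge0$, with equality on $Z$.

\medskip\noindent\emph{Step 5: the instances.}
Fix a smooth radial $b:\R^d\to[0,1]$ with $b(0)=1$ and compact support in $\Ball(0,1)$, such that $\|\nabla b\|$ and $\|\nabla^2b\|$ are at most a universal constant $C_b$. Put
\[
c=\frac{r^2\tau}{64\,C_b},\qquad w=\sqrt{\frac{4C_b\delta}\tau}.
\]
Since $\delta\le c$, we have $w\le r/4$. Let $p_1,\dots,p_N$ be a maximal $2w$-separated subset of the disc $\{(s_0,t):\|t\|\le r/2\}$. The balls of radius $2w$ about these points cover this disc, so comparing $(d-1)$-dimensional volumes gives
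\[
N\ge\Big(\frac r{4w}\Big)^{d-1}=\Big(\frac c\delta\Big)^{(d-1)/2}.
\]
The balls $\Ball(p_j,w)$ are disjoint and lie in $\Ball(p,3r/4)$. Let $b_j(\theta)=2\delta\,b((\theta-p_j)/w)$ for $j\ge1$, and let $b_0=0$. Then $\|\nabla^2b_j\|\le\tau/2$ and $\|\nabla b_j\|\le\tau w/2\le\tau r$.

Let $L_0=(G+\tau r)/(\epsilon-\epsilon_1)$. For $z=(z_1,z_2)\in\R^d\times\R$ and $0\le j\le N$, define
\[
\ell(z;\theta)=g_0(\theta)-\beta\ip{z_1}{Y(\theta)}+L_0z_2,\qquad
\gD_j(x)=\gN\Big(\Big(\epsilon_1X(x),\,\frac{h(x)-b_j(x)}{L_0}\Big),\,I\Big).
\]
The instances are those with $j\ge1$. Their risks are
\[
F_j(x,y)=g_0(y)-J(x,y)+h(x)-b_j(x),\qquad \PR_j=\PR_0-b_j .
\]

\medskip\noindent\emph{Step 6: proof of (a) and (b).}
Assumption~\ref{as:smooth} holds because $Y$ is $1$-Lipschitz. Assumption~\ref{as:hess} and the claims about $F_j(x,\cdot)$ follow from~\eqref{eq:slices}; in particular $\theta^*=0$. Assumption~\ref{as:lip} holds with $L=L_0+\beta s_0/2$. The mean of $\gD_j(x)$ is Lipschitz in $x$ with constant at most $\epsilon_1+(G+\tau r)/L_0=\epsilon$, which gives Assumption~\ref{as:sens}.

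For Assumption~\ref{as:mix}, consider $x\mapsto F_j(x,y)+\frac\nu2\|x\|^2$. On $\{n<T_0\}$ its Hessian is positive semidefinite by~\eqref{eq:inU} and~\eqref{eq:outU}, because $b_j$ is supported in $U$ and $\|\nabla^2b_j\|\le\tau/2$. Outside $\Omega$ it agrees with a convex function. These two open sets cover $\R^d$, so the function is locally convex, and hence convex.

The gradients of $g_0$, $J_0$, $h$ and $b_j$ are Lipschitz with constants independent of $d$ and $\delta$. This gives $\Lambda$.

We have $\PR_j\ge-2\delta$, with equality at $p_j$, and $\PR_j\ge0$ outside $\Ball(p_j,w)$. So every $\delta$-optimal point lies in $\Ball(p_j,w)$. In particular, $\|\PO\|\le s_0+r\le\Delta$, which completes (a). Near a point $(s_0,t)$ with $\|t\|=r$ we have $\PR_j=\PR_0\ge0$, with equality at that point. This proves (b).

\medskip\noindent\emph{Step 7: proof of (c).}
If $x\notin\Ball(p_j,w)$, then $\gD_j=\gD_0$ in a neighbourhood of $x$. Deploying $x$ then gives the same answer under both maps. Fix the random seed of the algorithm and run it on $\gD_0$. Its deployments and its output meet at most $T+1$ of the disjoint balls $\Ball(p_j,w)$. For every other $j$, the run on $\gD_j$ is identical and its output is not $\delta$-optimal. Averaging over the seed and a uniformly random $j\in\{1,\dots,N\}$, the success probability is at most $(T+1)/N$. The same bound therefore holds for some $j$.
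\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
(a) Apply Theorem~\ref{thm:lower} with $\mu=\rho=\epsilon=1$, $\Delta=2$ and $\beta=\nu=0$. Let $C_*$ be the resulting Lipschitz constant of the loss in $z$. For general $\mu,\rho,\epsilon>0$, define
\[
\tilde\ell(z;\theta)=\frac{\mu^3}{\rho^2}\,\ell\Big(\frac{\rho z}{\epsilon\mu};\frac{\rho\theta}\mu\Big),
\]
and let $\tilde\gD_j(\theta)$ be the law of $(\epsilon\mu/\rho)z$ for $z\sim\gD_j(\rho\theta/\mu)$. Then
\[
\tilde F_j(x,y)=\frac{\mu^3}{\rho^2}F_j\Big(\frac{\rho x}\mu,\frac{\rho y}\mu\Big).
\]
The rescaled instances have parameters $\mu$, $\rho$, $\epsilon$, $\Delta=2\mu/\rho$ and $\beta=\nu=0$. The loss is Lipschitz in $z$ with constant $C_*\mu^2/(\rho\epsilon)\le L$. The remaining conclusions are preserved, with $c$ multiplied by $\mu^3/\rho^2$ and $\Lambda$ multiplied by $\mu$.

(b) The hypothesis implies that $\rho\epsilon L\ge C_*\mu^2$ or $2\kappa>\mu$. In the first case we use (a), since a weakly convex function has no suboptimal stationary point. In the second case, let $\phi\ge0$ be a smooth $1$-Lipschitz function supported in $[1,2]$ with $\phi'(\theta_0)=-1$ at some $\theta_0$. For $d=1$ take
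\[
\ell(z;\theta)=\tfrac\mu2\theta^2+\beta z\phi(\theta),\qquad\gD(\theta)=\gN(\epsilon\theta,1).
\]
Then $\PR(\theta)=\frac\mu2\theta^2+\kappa\theta\phi(\theta)$, so $\PO=0$ and $g(\theta)=\frac\mu2\theta^2$. All the assumptions hold, even with $\rho=L=\nu=0$. However, $\gE\PR(\theta_0)=(\frac\mu2-\kappa)\theta_0^2<0$.
\end{proof}

\subsection{Conditions at a stable point}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $f=F(\PS,\cdot)$ and $r=\|\PO-\PS\|$. In both cases $f$ is $\mu$-RSI with centre $\PS$. By Lemma~\ref{lem:cross} and $\nabla\PR(\PO)=0$,
\[
\mu r\le\|\nabla f(\PO)\|\le\|\nabla_2F(\PO,\PO)\|+\kappa r=\|\nabla_1F(\PO,\PO)\|+\kappa r\le\epsilon L+2\kappa r .
\]
Hence $r\le D$.

We compare the Hessians of $g$ and $f$ by the classical Landau--Kolmogorov argument. Fix $y$ and a unit vector $e$, and let $\psi(t)=\ip{\nabla(g-f)(y+te)}e$. By~\eqref{eq:cross2}, $|\psi|\le\kappa D$. Since $\psi'$ is $2\rho$-Lipschitz, $|\psi(t)-\psi(-t)-2t\psi'(0)|\le2\rho t^2$. Therefore
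\[
|\psi'(0)|\le\inf_{t>0}\Big(\frac{\kappa D}t+\rho t\Big)=2\sqrt{\kappa\rho D},
\]
and so $\|\nabla^2g(y)-\nabla^2f(y)\|\le2\sqrt{\kappa\rho D}$. It follows that $v\mapsto\nabla g(\PO+v)-\nabla f(\PS+v)$ is Lipschitz with constant $\omega'=\rho D+2\sqrt{\kappa\rho D}$.

Now repeat the proof of Theorem~\ref{thm:main} with the same $H$ and with
\[
q(v)=\big[g(\PO+v)-g(\PO)\big]-\big[f(\PS+v)-f(\PS)\big].
\]
This gives~\eqref{eq:decomp} with $(f,\PS,\omega')$ in place of $(g,\theta^*,\omega)$. Since $\nabla f(\PS)=0$, parts (a) and (b) follow as before.
\end{proof}

\end{document}
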